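# The Sharp Worst-Case Rate of the Broximal Point Method under Persistent Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

The *Broximal Point Method* (BPM) repeatedly minimizes a convex function over a ball of radius $t$. Abdikarimova, Mahran and Richtárik (2026) proved that if each step is displaced by at most $qt$, with $0<q<1$, then the objective gap at the exact broximal points decays as $O(N^{-(1-q)/q})$. We determine the worst-case rate. We give an explicit function $\Phi_q$ such that $N$ steps multiply the gap by at most $\Phi_q(Nt/D_0)$, where $D_0$ is the initial distance to the minimizers. Polyhedral objectives attain this bound up to a factor $1-O_q(t/D_0)$, uniformly in $N$, so $\Phi_q$ cannot be lowered at any point. It satisfies a Gaussian bound at first and eventually decays polynomially with exponent
$$\beta=\frac{2\sqrt{1-q^2}}{1-\sqrt{1-q^2}},$$
which always exceeds eleven times the previous exponent. For fixed $t$ and $D_0$, we also classify all error levels. The worst-case gap vanishes after finitely many steps below a critical level, is $e^{-\Theta(N^2)}$ at that level, and is $\Theta(N^{-\beta})$ above it.

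## 1 Introduction

We study the problem
$$\min_{x\in\mathbb R^d}\phi(x),\tag{1}$$
for a proper closed convex function $\phi$ that attains its minimum $\phi_\star$ on a set $\mathcal X_\star$. An iteration of BPM (Gruntkowska et al., 2025) moves from $x_k$ to a minimizer of $\phi$ over the Euclidean ball $B_t(x_k)$. The same iteration appears in Carmon et al. (2020, Appendix A). Its guarantees require no smoothness. In particular, Richtárik and Li (2026, Theorem 3.4) show that $N$ exact steps multiply the objective gap by at most $\exp(-2N^2t^2/D_0^2)$, where $D_0=\operatorname{dist}(x_0,\mathcal X_\star)$.

Abdikarimova et al. (2026) introduced Inexact BPM, in which $x_{k+1}$ may be any point within distance $\bar\varepsilon<t$ of the exact minimizer $y_{k+1}$. Write $V_k=\phi(y_k)-\phi_\star$ and $r=t-\bar\varepsilon$. Their main result, Theorem 4.2 of that paper, states that
$$V_N\le\Big(1+\frac{N\bar\varepsilon}{D_0}\Big)^{-r/\bar\varepsilon}V_0\tag{2}$$
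until the iterates come within distance $t$ of $\mathcal X_\star$. To our knowledge, this is the best available bound for general convex objectives under such errors. No lower bound accompanies it, so it was not known whether persistent errors really destroy linear convergence.

The proof of (2) charges every step with both the largest drift away from $\mathcal X_\star$ and the smallest decrease of the gap. These cannot occur together. A step can drift outward only if its subgradient is sufficiently oblique to the direction of the minimizer, and then it removes a larger fraction of the gap. For exact steps, a coupling between distance and gap was exploited by Richtárik and Li (2026, Theorem 3.3). We find the exact trade-off in the presence of errors.

Worst-case analyses under relative errors have also been carried out for proximal methods (Barré et al., 2020) and for gradient descent on smooth functions (Vernimmen and Glineur, 2025), using performance estimation. We borrow from that literature the realization of prescribed first-order data by a maximum of affine functions (Taylor et al., 2017). Our upper bound is a verification argument in the sense of dynamic programming.

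Section 3 replaces (2) by $V_N\le\Phi_q(Nt/D_0)V_0$, where $q=\bar\varepsilon/t$. A closed-form consequence is
$$V_N\le\Big(1+\frac{Nr}{\beta D_0}\Big)^{-\beta}V_0,\tag{3}$$
which improves (2) for every $N\ge1$. Section 4 proves that the whole function $\Phi_q$ is optimal and identifies the three error regimes. Section 5 compares the resulting iteration counts. The remaining proofs are in Appendix A.

## 2 Preliminaries

Our standing hypotheses are those under which (2) was proved, except that we allow $\bar\varepsilon=0$.

**Assumption 2.1.** The function $\phi:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ is proper, closed and convex, with $\mathcal X_\star\ne\emptyset$. Moreover, $x_0\in\operatorname{dom}\phi$ and $0\le\bar\varepsilon<t<D_0$.

### 2.1 Inexact broximal point method

Set $y_0=x_0$. As long as $\operatorname{dist}(x_k,\mathcal X_\star)>t$, the method performs
$$y_{k+1}=\operatorname*{arg\,min}_{y\in B_t(x_k)}\phi(y),\qquad \|x_{k+1}-y_{k+1}\|\le\bar\varepsilon.\tag{4}$$
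The errors may be chosen adversarially. The *hitting time* is
$$K_t=\inf\{k:\operatorname{dist}(x_k,\mathcal X_\star)\le t\}.$$
We put $V_k=\phi(y_k)-\phi_\star$ for $k\le K_t$ and $V_k=0$ for $k>K_t$. This convention agrees with what happens if the iteration is continued, since every ball from index $K_t$ on contains a minimizer.

**Definition 2.2 (Worst-case ratio).** For given $t,\bar\varepsilon,D_0$, let $W_N$ be the supremum of $V_N/V_0$ over all dimensions, objectives, starting points and errors consistent with Assumption 2.1 and (4).

### 2.2 Geometry of one step

The following lemma is the only use of convexity in our upper bounds. It rests on the radial subgradient of Gruntkowska et al. (2025, Theorem D.2).

**Lemma 2.3.** *Let $k<K_t$ and $x_\star\in\mathcal X_\star$. Then $y_{k+1}$ is well defined, $u_k=(x_k-y_{k+1})/t$ is a unit vector, and*
$$0<\frac{V_{k+1}}{V_k}\le\frac{\langle u_k,y_{k+1}-x_\star\rangle}{\langle u_k,y_k-x_\star\rangle}.\tag{5}$$
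*Both inner products are positive, and the denominator exceeds the numerator by at least $r$.*

## 3 Suboptimality bounds

We use the notation
$$q=\bar\varepsilon/t,\qquad\alpha=\arcsin q,\qquad c=\cos\alpha=\sqrt{1-q^2},$$
and, for $q>0$,
$$\beta=\frac{2c}{1-c}=\frac{c}{\sin^2(\alpha/2)}.$$

### 3.1 The rate function

**Definition 3.1.** For $\sigma,\tau\ge0$, let
$$M_q(\sigma)=\max_{0\le z\le1}\Big\{\frac{z}{c^2}\Big(1+q\sqrt{1+c^2\sigma^2(1-z^2)}\Big)-\sigma z^2\Big\},\qquad
\Phi_q(\tau)=\exp\Big(-\int_0^\tau\frac{d\sigma}{M_q(\sigma)}\Big).\tag{6}$$

The function $M_q$ is continuous, and taking $z$ small shows that it is positive. Hence $\Phi_q$ is continuously differentiable and decreasing, with $\Phi_q(0)=1$.

The formula comes from optimizing over the geometry of a step. Define
$$\mathcal E=\{(a,b):(a-1)^2+b^2\le q^2\},\qquad
G(\sigma,\theta,a,b)=\frac{\cos\theta}{a}\big(1+\sigma(b\sin\theta-a\cos\theta)\big).$$

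**Lemma 3.2.** *For every $\sigma\ge0$,*
$$M_q(\sigma)=\max\{G(\sigma,\theta,a,b):0\le\theta\le\pi/2,\ (a,b)\in\mathcal E\}.$$
*Maximizers $(\theta_\star(\sigma),a_\star(\sigma),b_\star(\sigma))$ can be chosen so that $b_\star\ge0$ and $\theta_\star$ is nondecreasing in $\sigma$.*

**Proposition 3.3 (Closed-form estimates).** *Let $0<q<1$ and $\kappa=2(1-q)\sin(\alpha/2)/c$. For all $\tau\ge0$,*
$$\big(1+c\sin(\alpha/2)\,\tau\big)^{-\beta}\le\Phi_q(\tau)\le\Big(1+\frac{(1-q)\tau}{\beta}\Big)^{-\beta},\tag{7}$$
*and*
$$\Phi_q(\tau)\le(1+\kappa\tau)^{-\beta}\exp\Big(\frac{\beta\kappa\tau}{1+\kappa\tau}\Big)\le\exp\Big(-\frac{2(1-q)^2\tau^2}{(1+q\tau)^2}\Big).\tag{8}$$

### 3.2 General convex objectives

**Theorem 3.4.** *Under Assumption 2.1, every run of Inexact BPM satisfies*
$$V_N\le\Phi_q\Big(\frac{Nt}{D_0}\Big)V_0\qquad\text{for all }N\ge0.\tag{9}$$

*Proof.* Rescale so that $t=1$, and translate so that the minimizer nearest to $x_0$ is the origin. We may assume $1\le N\le K_t$. Put $\sigma_k=(N-k)/\|y_k\|$. We show that the potential $V_k\Phi_q(\sigma_k)$ is nonincreasing.

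Fix $k<N$ and write $u=u_k$ and $v=y_{k+1}-y_k$. Then $\|v+u\|=\|x_k-y_k\|\le q$. For $s\in[0,1]$, define
$$y(s)=y_k+sv,\qquad h(s)=\langle u,y(s)\rangle,\qquad\rho(s)=\|y(s)\|,\qquad\sigma(s)=\frac{N-k-s}{\rho(s)}.$$
By Lemma 2.3, the affine function $h$ is positive at both endpoints, hence on all of $[0,1]$. We can therefore write
$$y(s)=\rho(s)\big(\cos\theta(s)\,u+\sin\theta(s)\,w(s)\big),\qquad 0\le\theta(s)<\pi/2,$$
where $w(s)$ is a unit vector orthogonal to $u$, or $w(s)=0$ if $\theta(s)=0$.

Set $a=-\langle u,v\rangle$ and $b(s)=\langle w(s),v\rangle$. The numbers $1-a$ and $b(s)$ are the components of $v+u$ along $u$ and $w(s)$. Thus $(a,b(s))\in\mathcal E$.

Differentiating in $s$ gives $\dot h=-a$ and $\dot\rho=b\sin\theta-a\cos\theta$. Since $h=\rho\cos\theta$, it follows that
$$\dot\sigma=-\frac{1+\sigma\dot\rho}{\rho}=-\frac ah\,G(\sigma,\theta,a,b).\tag{10}$$
Using $(\log\Phi_q)'=-1/M_q$, we obtain
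$$\frac{d}{ds}\log\big(h\,\Phi_q(\sigma)\big)=-\frac ah\Big(1-\frac{G(\sigma,\theta,a,b)}{M_q(\sigma)}\Big).\tag{11}$$
The right-hand side is nonpositive by Lemma 3.2. Hence $h(1)\Phi_q(\sigma_{k+1})\le h(0)\Phi_q(\sigma_k)$. Inequality (5) says that $V_{k+1}/V_k\le h(1)/h(0)$, so
$$V_{k+1}\Phi_q(\sigma_{k+1})\le V_k\Phi_q(\sigma_k).$$
Since $\sigma_0=N/D_0$ and $\sigma_N=0$, the claim follows. ∎

Combining (9) with (7) proves (3). The earlier bound (2) is the right-hand side of (3) with $\beta$ replaced by $\beta_0=(1-q)/q$. The expression $(1+x/\beta)^{-\beta}$ is strictly decreasing in $\beta$ for $x>0$, and
$$\frac{\beta}{\beta_0}=\frac{2(c+q+1)}{c+q-1}\ge6+4\sqrt2>11.$$
Thus (3) is strictly stronger than (2) for all $N\ge1$. The ratio of the exponents is unbounded at both ends of the range: $\beta\sim4/q^2$ as $q\to0$, and $\beta\sim\sqrt{8(1-q)}$ as $q\to1$.

**Remark 3.5 (The Gaussian phase).** By (8),
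$$V_N\le\exp\Big(-\frac{2N^2r^2}{(D_0+N\bar\varepsilon)^2}\Big)V_0 .$$
So the Gaussian decay that Richtárik and Li (2026) established for exact steps persists, up to a constant in the exponent, while $N\bar\varepsilon\le D_0$. For $q=0$, formula (6) gives $\Phi_0(\tau)=1-\tau$ on $[0,\frac12]$ and $\Phi_0(\tau)=\frac{\sqrt e}{2}e^{-2\tau^2}$ afterwards. Those authors also give finer bounds for exact steps, and our optimality claims concern $q>0$ only.

## 4 Matching lower bounds

Throughout this section, $0<q<1$. Each inequality in the proof of Theorem 3.4 involves only the plane spanned by two consecutive points. We first choose planar steps that make these inequalities almost tight. We then place the steps in a larger space so that a single convex function generates all of them.

### 4.1 Planar chains

In this subsection, $t=1$. The vector $(1,0)$ plays the role of $u_k$.

**Definition 4.1.** A *step from radius $\rho$* consists of an angle $\theta\in(0,\pi/2)$ and a pair $(a,b)\in\mathcal E$ with $b\ge0$ and $a<\rho\cos\theta$. It moves
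$$p=\rho(\cos\theta,\sin\theta)\qquad\text{to}\qquad p'=p+(-a,b)=\rho'(\cos\theta',\sin\theta'),$$
where $\theta<\theta'<\pi/2$. Its *turn* is $\delta=\theta'-\theta$, and its *ratio* is $\rho'\cos\theta'/(\rho\cos\theta)$. The step is *exact* if $(a,b)=(1,0)$. Given an integer $n\ge1$, its *slope* is
$$S=\frac{\log(\cos\theta/\cos\theta')}{\ell_n(\delta)},\qquad\text{where }\ell_n(\delta)=\sqrt n\,\arccos\big((\cos\delta)^{1/n}\big).$$
A *chain* is a finite sequence of steps, each starting from the radius at which the previous one ended. The ratio of a chain is the product of the ratios of its steps.

**Lemma 4.2.** *For every step and every $n\ge1$,*
$$\delta\le\ell_n(\delta)\le\tan\delta,\qquad\cos\delta\,\tan\theta\le S\le\tan\theta'.$$

The next lemma reduces global convexity to monotonicity of the slopes.

**Lemma 4.3 (Lifting).** *Consider a chain of $N$ steps from radius $D_0$ whose first step is exact, and suppose that*
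$$S_0\ge S_1\ge\dots\ge S_{N-1},\qquad\sum_{k<N}\tan\delta_k\le\sqrt n.$$
*Then there are a polyhedral convex function $\phi:\mathbb R^{n+1}\to\mathbb R$ with $\mathcal X_\star=\{0\}$ and a run of (4), with $\bar\varepsilon=q$ and $\|x_0\|=D_0$, such that $K_t\ge N$ and $V_N/V_0$ equals the ratio of the chain.*

The maximizers of Lemma 3.2 lead to chains with monotone slopes.

**Lemma 4.4 (Nearly optimal chains).** *There is a constant $C_1\ge1$, depending only on $q$, with the following property. For all $n,N\ge1$ and $\rho_0\ge C_1$, some chain of $N$ steps from radius $\rho_0$ satisfies*
$$C_1\ge S_0\ge\dots\ge S_{N-1},\qquad\sum_{k<N}\tan\delta_k\le C_1\log(1+N/\rho_0),$$
*and has ratio at least $e^{-C_1/\rho_0}\,\Phi_q(N/\rho_0)$.*

### 4.2 Optimality of the rate function

**Theorem 4.5.** *For each $q\in(0,1)$ there is a constant $C_q$ such that, whenever $\bar\varepsilon=qt$ and $D_0\ge C_qt$,*
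$$\Big(1-\frac{C_qt}{D_0}\Big)\Phi_q\Big(\frac{Nt}{D_0}\Big)\le W_N\le\Phi_q\Big(\frac{Nt}{D_0}\Big)\qquad\text{for all }N\ge1.\tag{12}$$
*The lower bound is achieved by a polyhedral objective with a unique minimizer, in dimension at most $C_q\log^2(2+Nt/D_0)$.*

Fix $\tau>0$, take $D_0/t=N/\tau$, and let $N\to\infty$. Then (12) gives $W_N\to\Phi_q(\tau)$ in a dimension that stays bounded. Consequently, **$\Phi_q$ is the pointwise smallest function of $Nt/D_0$ for which (9) holds.**

### 4.3 Three error regimes

We now fix $t$ and $D_0$, without requiring $D_0/t$ to be large. Define
$$\varepsilon_{\rm crit}=D_0-\sqrt{D_0^2-t^2}\in(0,t).$$
Abdikarimova et al. (2026, Theorem 3.4) proved that if $\bar\varepsilon<\varepsilon_{\rm crit}$, then $K_t\le\lceil D_0^2/\bar p\rceil$, where $\bar p=t^2-\bar\varepsilon^2-2\bar\varepsilon\sqrt{D_0^2-t^2}>0$. This gives part (i) below. Parts (ii) and (iii) show that their threshold is sharp and describe what lies beyond it.

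**Theorem 4.6.** *Fix $0<\bar\varepsilon<t<D_0$ and let $N\to\infty$.*

1. *If $\bar\varepsilon<\varepsilon_{\rm crit}$, then $W_N=0$ for all large $N$.*
2. *If $\bar\varepsilon=\varepsilon_{\rm crit}$, then $W_N=\exp(-\Theta(N^2))$.*
3. *If $\bar\varepsilon>\varepsilon_{\rm crit}$, then $W_N=\Theta(N^{-\beta})$. The lower bound holds in dimension $O(\log^2N)$.*

*We refer to these cases as (i), (ii) and (iii). The implied constants depend only on $q$ and $D_0/t$.*

Since $W_N>0$ requires runs with $K_t\ge N$, a bound on $K_t$ in terms of $t,\bar\varepsilon,D_0$ alone exists if and only if $\bar\varepsilon<\varepsilon_{\rm crit}$.

### 4.4 Discussion

Table 1 collects the results. Above the critical level, the worst-case number of steps needed to reach $V_N\le\epsilon V_0$ is $\Theta(\epsilon^{-1/\beta})$. In particular, the dimension-free linear convergence of exact BPM is lost.

**Table 1.** Worst-case ratio $W_N$ for fixed $t$, $\bar\varepsilon$ and $D_0$.

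| Error regime | Abdikarimova et al. (2026) | This paper |
|---|---|---|
| $\bar\varepsilon<\varepsilon_{\rm crit}$ | $0$ for large $N$ | threshold is sharp |
| $\bar\varepsilon=\varepsilon_{\rm crit}$ | $O(N^{-(1-q)/q})$ | $\exp(-\Theta(N^2))$ |
| $\varepsilon_{\rm crit}<\bar\varepsilon<t$ | $O(N^{-(1-q)/q})$ | $\Theta(N^{-\beta})$ |

Like (2), our bounds concern the exact points $y_N$. Under Assumption 2.1, the value $\phi(x_N)$ may be infinite. Our lower bounds let the dimension grow slowly with $Nt/D_0$, so they do not describe the limit $N\to\infty$ in a fixed dimension. We have not optimized the constant $C_q$.

## 5 Numerical illustration

Table 2 evaluates the closed-form bounds for the target $V_N\le10^{-6}V_0$. Iteration counts are in units of $D_0/t$. Our sufficient counts use the first inequality in (8). The necessary counts use the lower bound in (7) together with Theorem 4.5, and apply as $D_0/t\to\infty$.

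**Table 2.** Exponents and iteration counts, rounded.

| $q$ | Exponent in (2) | Sharp exponent $\beta$ | Sufficient by (2) | Sufficient here | Necessary |
|---|---|---|---|---|---|
| $1/4$ | $3$ | $60.98$ | $396$ | $5.9$ | $2.0$ |
| $1/2$ | $1$ | $12.93$ | $2\cdot10^6$ | $19.6$ | $8.5$ |
| $3/4$ | $1/3$ | $3.91$ | $1.4\cdot10^{18}$ | $294$ | $122$ |

The gap between the last two columns comes only from replacing $\Phi_q$ by elementary estimates.

## 6 Conclusion

For every relative error level $q\in(0,1)$, the worst-case gap of Inexact BPM on convex objectives equals $\Phi_q(Nt/D_0)V_0$ up to a factor $1-O_q(t/D_0)$, uniformly in $N$ (Theorems 3.4 and 4.5). For fixed $t$ and $D_0$, the long-run behavior changes at $\varepsilon_{\rm crit}$ from finite termination to polynomial decay with exponent $\beta$ (Theorem 4.6). We leave open the exact value of $W_N$ when $D_0/t$ is moderate.

## A Proofs

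### A.1 Proof of Lemma 2.3

Inductively, $y_k\in\operatorname{dom}\phi$. Since $\|x_k-y_k\|\le\bar\varepsilon<t$, the interior of $B_t(x_k)$ meets $\operatorname{dom}\phi$. The minimum over the ball is therefore finite, and it is attained because $\phi$ is closed. The ball misses $\mathcal X_\star$, so by convexity every solution lies on its boundary. The solution is unique, since the midpoint of two distinct solutions would be an interior solution.

The subdifferential sum rule (Rockafellar, 1970, Theorem 23.8), applied to $\phi$ and the indicator of the ball, gives $\lambda u_k\in\partial\phi(y_{k+1})$ for some $\lambda\ge0$. As $y_{k+1}\notin\mathcal X_\star$, we have $\lambda>0$ and $V_{k+1}>0$.

Put $\xi=\langle u_k,y_{k+1}-x_\star\rangle$ and
$$a=\langle u_k,y_k-y_{k+1}\rangle=t-\langle u_k,x_k-y_k\rangle\ge r.$$
The subgradient inequalities at $x_\star$ and at $y_k$ read $V_{k+1}\le\lambda\xi$ and $V_k-V_{k+1}\ge\lambda a$. Hence $\xi>0$ and $V_k/V_{k+1}\ge1+a/\xi$, which is (5). ∎

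### A.2 Proof of Lemma 3.2

The substitution $(A,B)=(1/a,b/a)$ maps $\mathcal E$ onto the ellipse
$$c^2(A-c^{-2})^2+B^2\le q^2/c^2.\tag{13}$$
In these variables,
$$G=\cos\theta\,(A+\sigma B\sin\theta)-\sigma\cos^2\theta.\tag{14}$$
The maximum of $A+\sigma B\sin\theta$ over (13) is $c^{-2}\big(1+q\sqrt{1+c^2\sigma^2\sin^2\theta}\big)$, and it is attained with $B\ge0$. Setting $z=\cos\theta$ gives (6).

For monotonicity we use the increasing-differences argument of Topkis (1978). When $\sigma=0$, the maximizer is $z=1$. When $\sigma>0$, put $\nu=1/\sigma$ and divide the maximand in (6) by $\sigma$. This gives
$$f(\nu,z)=\frac z{c^2}\Big(\nu+q\sqrt{\nu^2+c^2(1-z^2)}\Big)-z^2,\qquad
\partial_\nu f=\frac z{c^2}\Big(1+\frac{q\nu}{\sqrt{\nu^2+c^2(1-z^2)}}\Big).$$
The derivative $\partial_\nu f$ is strictly increasing in $z$. Let $\nu_1<\nu_2$, and let $z_i$ maximize $f(\nu_i,\cdot)$. Optimality implies
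$$f(\nu_2,z_1)-f(\nu_1,z_1)\le f(\nu_2,z_2)-f(\nu_1,z_2),$$
which forces $z_1\le z_2$. Thus the maximizing $z$ is nonincreasing in $\sigma$, and $\theta_\star=\arccos z$ is nondecreasing. ∎

### A.3 Proof of Proposition 3.3

Write $\varsigma=\sin(\alpha/2)$, $\varphi=\pi/2-\theta$ and $w=|\sin(\varphi-\alpha/2)|$. Then $\sin\varphi\le\varsigma+w$ and
$$\tan\alpha\,\sin\varphi\cos\varphi-\sin^2\varphi=\frac{\sin\varphi\,\sin(\alpha-\varphi)}{c}=\frac{\varsigma^2-w^2}{c}.$$
On the ellipse (13), we have $A\le1/(1-q)$ and $B\le\tan\alpha$. Hence (14) gives
$$G\le\frac{\min\{1,\varsigma+w\}}{1-q}+\frac{\sigma(\varsigma^2-w^2)}{c}.\tag{15}$$
This proves the upper bound in
$$\frac{\varsigma}{c^2}+\frac\sigma\beta\le M_q(\sigma)\le\frac1{1-q}+\frac\sigma\beta.\tag{16}$$
The lower bound is the value of $G$ at $\varphi=\alpha/2$ and $(A,B)=(c^{-2},\tan\alpha)$. Integrating the reciprocals in (16) yields (7).

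Next, bound the minimum in (15) by $\varsigma+w$ and maximize over $w\in\mathbb R$. For $\sigma>0$ we get
$$M_q(\sigma)\le\frac{\varsigma}{1-q}+\frac{\sigma\varsigma^2}{c}+\frac{c}{4\sigma(1-q)^2}=\frac{(1+\kappa\sigma)^2}{\beta\kappa^2\sigma},$$
where we used $\beta\kappa^2=4(1-q)^2/c$. The first inequality in (8) now follows from
$$\int_0^\tau\frac{\kappa^2\sigma\,d\sigma}{(1+\kappa\sigma)^2}=\log(1+\kappa\tau)-\frac{\kappa\tau}{1+\kappa\tau}.$$
This integral is at least $\kappa^2\tau^2/(2(1+\kappa\tau)^2)$. Moreover, $c\le1$, and $\kappa=q(1-q)/(c\cos(\alpha/2))\le q$ because $c\cos(\alpha/2)\ge c^2\ge1-q$. These facts give the second inequality. ∎

### A.4 Proof of Lemma 4.2

The function $\psi(x)=-x^{-2}\log\cos x$ is increasing on $(0,\pi/2)$ and is at least $1/2$, since its Taylor series starts with $1/2$ and has nonnegative coefficients. Let $\Delta=\arccos((\cos\delta)^{1/n})$, so that $\Delta\le\delta$. Then
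$$\ell_n(\delta)^2\,\psi(\Delta)=\delta^2\psi(\delta)=\tfrac12\log(1+\tan^2\delta)\le\tfrac12\tan^2\delta,$$
which gives $\delta\le\ell_n(\delta)\le\tan\delta$.

The numerator of $S$ equals $\int_\theta^{\theta'}\tan x\,dx$, so it lies between $\delta\tan\theta$ and $\delta\tan\theta'$. The bounds on $S$ follow because $\delta/\tan\delta\ge\cos\delta$. ∎

### A.5 Proof of Lemma 4.3

Let $\rho_0=D_0,\rho_1,\dots,\rho_N$ be the radii of the chain, and let step $k$ move $p_k$ to $p_k'$.

**The points.** We use the Veronese curve
$$\Gamma(\omega)=\Big(\tbinom nj^{1/2}\cos^{n-j}\omega\,\sin^j\omega\Big)_{j=0}^n\in\mathbb R^{n+1},\qquad
\langle\Gamma(\omega),\Gamma(\omega')\rangle=\cos^n(\omega-\omega').$$
Set
$$\omega_0=0,\qquad\omega_{k+1}=\omega_k+\ell_n(\delta_k)/\sqrt n,\qquad y_k=\rho_k\Gamma(\omega_k).$$
Lemma 4.2 and the hypothesis on the turns give $\omega_N\le1$.

The angle between $y_k$ and $y_{k+1}$ is $\delta_k$. Hence there is a linear isometry $U_k:\mathbb R^2\to\mathbb R^{n+1}$ with $U_kp_k=y_k$ and $U_kp_k'=y_{k+1}$. Put $u_k=U_k(1,0)$ and $x_k=y_{k+1}+u_k$. Then $x_k-y_k=U_k(1-a_k,b_k)$ has norm at most $q$, and $x_0=y_0$.

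Let $V_0=1$, and let $V_{k+1}/V_k$ be the ratio of step $k$. The vector $g_k=V_ku_k/(\rho_k\cos\theta_k)$ satisfies
$$\langle g_k,y_k\rangle=V_k,\qquad\langle g_k,y_{k+1}\rangle=V_{k+1}.\tag{17}$$

**The interpolation inequalities.** We claim that
$$\langle g_k,y_j\rangle\le V_j\qquad\text{for all }0\le k<N,\ 0\le j\le N.\tag{18}$$
Put $F_j=(V_j/\rho_j)^{1/n}$. The definition of the slope gives
$$\log F_{j+1}-\log F_j=-\frac{S_j}{\sqrt n}\,(\omega_{j+1}-\omega_j).$$
Since the slopes are nonincreasing, the piecewise affine interpolant of the points $(\omega_j,\log F_j)$ is convex. Its exponential $F$ is a convex function on $[0,\omega_N]$ with $F(\omega_j)=F_j$.

Fix $k$. The planar identity
$$\sin\delta_k\,(1,0)=\sin\theta_k'\,p_k/\rho_k-\sin\theta_k\,p_k'/\rho_{k+1}$$
shows that $g_k=\lambda_1^n\Gamma(\omega_k)-\lambda_2^n\Gamma(\omega_{k+1})$ for some $\lambda_1,\lambda_2>0$. Therefore
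$$\langle g_k,\Gamma(\omega)\rangle=f_1(\omega)^n-f_2(\omega)^n,$$
where $f_1(\omega)=\lambda_1\cos(\omega-\omega_k)$ and $f_2(\omega)=\lambda_2\cos(\omega-\omega_{k+1})$ are positive on $[0,\omega_N]$.

The quotient $f_2/f_1$ is monotone there, so $I=\{\omega\in[0,\omega_N]:f_1(\omega)>f_2(\omega)\}$ is an interval. By (17), it contains $\omega_k$ and $\omega_{k+1}$. If $\omega_j\notin I$, then $\langle g_k,y_j\rangle\le0$ and (18) holds.

On $I$, define $H=(f_1^n-f_2^n)^{1/n}$, so that the pair $(H,f_2)$ has $\ell^n$-norm $f_1$. Suppose $\omega\pm s\in I$. Minkowski's inequality and the identities $f_i(\omega-s)+f_i(\omega+s)=2\cos s\,f_i(\omega)$ give
$$\big(H(\omega-s)+H(\omega+s)\big)^n+\big(2\cos s\,f_2(\omega)\big)^n\le\big(2\cos s\,f_1(\omega)\big)^n.$$
Thus $H(\omega-s)+H(\omega+s)\le2\cos s\,H(\omega)\le2H(\omega)$. Being continuous, $H$ is concave.

The concave function $H-F$ vanishes at $\omega_k$ and $\omega_{k+1}$ by (17). It is therefore nonpositive on $I\setminus(\omega_k,\omega_{k+1})$. For $\omega_j\in I$, this gives $\langle g_k,y_j\rangle=\rho_jH(\omega_j)^n\le\rho_jF_j^n=V_j$, which completes the proof of (18).

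**The objective.** With $\eta=\min_jV_j/\rho_j>0$, define
$$\phi(x)=\max\Big\{\eta\|x\|_\infty,\ \max_{k<N}\langle g_k,x\rangle\Big\}.$$
Its only minimizer is $0$, with value $0$. By (17) and (18), $\phi(y_j)=V_j$ for every $j$. For $x\in B_1(x_k)$,
$$\phi(x)\ge\langle g_k,x\rangle\ge\langle g_k,x_k-u_k\rangle=V_{k+1}>0.$$
So this ball misses $\mathcal X_\star$, and $y_{k+1}$ minimizes $\phi$ over it. Taking $x_N=y_N$ and continuing without errors gives the required run. ∎

### A.6 Proof of Lemma 4.4

All constants in this proof depend only on $q$. By (16), there is $\mu>0$ with $M_q(\sigma)\ge\mu(1+\sigma)$ for all $\sigma\ge0$. By (13) and (14), $G\le\cos\theta\,(1+\sigma)/(1-q)$. Consequently, $\cos\theta_\star(\sigma)\ge(1-q)\mu$, so $\theta_\star$ stays a fixed distance below $\pi/2$. Define
$$\mu_1=\frac{(1-q)\mu}{2}\le\frac12,\qquad\gamma=\frac{\mu_1}{4}e^{-4/\mu_1^2},\qquad R_k=\gamma(\rho_0+k).$$
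By choosing $C_1$ large, we may assume that every $R_k$ exceeds any prescribed constant. We construct the steps inductively, maintaining $\rho_k\ge R_k$. This holds for $k=0$.

**Choice of step $k$.** Let $\sigma_k=(N-k)/\rho_k$, and let $(\vartheta_k,a_k,b_k)$ be the maximizer from Lemma 3.2 at $\sigma_k$. For each
$$\theta\in[\vartheta_k+1/R_k,\ \vartheta_k+5/R_k],$$
the angle $\theta$ and the pair $(a_k,b_k)$ define a step from $\rho_k$, because $\cos\theta$ is bounded below and $R_k$ is large. The displacement has length less than $2$. Hence $\sin\delta\le2/\rho_k$ and $\delta\le3/R_k$.

Let $T_k=\tan(\vartheta_k+4/R_k)$. By Lemma 4.2, the slope at the left endpoint of the interval is at most $T_k$. At the right endpoint it is at least
$$\cos(3/R_k)\tan(\vartheta_k+5/R_k)\ge T_k+1/R_k-O(R_k^{-2})\ge T_k.$$
By continuity, some $\theta_k$ in the interval gives slope exactly $T_k$. We take this step.

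**Loss in step $k$.** Traverse the step linearly, and define $h(s),\rho(s),\theta(s),\sigma(s)$ as in the proof of Theorem 3.4, with $u=(1,0)$. Identities (10) and (11) hold with $(a,b)=(a_k,b_k)$. For $0\le s\le1$,
$$|\theta(s)-\vartheta_k|\le8/R_k,\qquad|\sigma(s)-\sigma_k|\le\frac{1+2\sigma_k}{R_k-2}.$$
Uniformly over $\mathcal E$, we have $|\partial_\sigma G|=O(1)$ and $|\partial_\theta G|=O(1+\sigma)$. In particular, $M_q$ is Lipschitz. Since $G=M_q(\sigma_k)$ at $(\sigma_k,\vartheta_k,a_k,b_k)$, and $M_q(\sigma(s))\ge\mu(1+\sigma_k)/2$, it follows that
$$0\le1-\frac{G(\sigma(s),\theta(s),a_k,b_k)}{M_q(\sigma(s))}=O(1/R_k).\tag{19}$$
Also $a_k/h(s)=O(1/R_k)$. Integrating (11), we find that the ratio of the step satisfies
$$\frac{h(1)}{h(0)}\ge e^{-O(R_k^{-2})}\,\frac{\Phi_q(\sigma_k)}{\Phi_q(\sigma_{k+1})}.\tag{20}$$
Moreover, (19) gives $G\ge M_q/2$ along the step. Hence
$$-\rho\dot\sigma=1+\sigma\dot\rho=\frac{a_kG}{\cos\theta}\ge\mu_1(1+\sigma).\tag{21}$$

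**The radius stays large.** Concatenate steps $0,\dots,k$. This gives continuous, piecewise smooth functions $\rho(s)$ and $\sigma(s)=(N-s)/\rho(s)$ on $[0,k+1]$. By (21), $\sigma$ is decreasing.

While $\sigma\ge2/\mu_1$, inequality (21) gives $\dot\rho\ge\mu_1/2$. Thus
$$\rho(s)\ge\tfrac{\mu_1}{2}(\rho_0+s)\tag{22}$$
up to the first time $s_1$ at which $\sigma\le2/\mu_1$, or throughout if there is no such time.

For $s\ge s_1$, the bounds $\dot\rho\ge-2$ and $-\rho\dot\sigma\ge\mu_1$ imply $\frac d{ds}\log\rho\ge(2/\mu_1)\dot\sigma$. Therefore $\rho(s)\ge e^{-4/\mu_1^2}\rho(s_1)$. In addition, (22) and the definition of $s_1$ give
$$\rho_0+s\le(\rho_0+s_1)+(N-s_1)\le\frac4{\mu_1}\rho(s_1).$$
In both cases $\rho(s)\ge\gamma(\rho_0+s)$. In particular, $\rho_{k+1}\ge R_{k+1}$, which closes the induction.

**Conclusion.** The numbers $\sigma_k$ decrease, the function $\theta_\star$ is nondecreasing, and the numbers $R_k$ increase. So the slopes $T_k$ are nonincreasing, and they are bounded by a constant. Furthermore,
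$$\sum_{k<N}\tan\delta_k=O\Big(\sum_{k<N}R_k^{-1}\Big)=O\big(\log(1+N/\rho_0)\big),\qquad\sum_{k<N}R_k^{-2}=O(1/\rho_0).$$
Multiplying (20) over $k$ and enlarging $C_1$ completes the proof. ∎

### A.7 Proof of Theorem 4.5

The upper bound is Theorem 3.4. For the lower bound, let $t=1$ and let $D_0$ be large in terms of $q$.

Begin with the exact step from radius $D_0$ for which $\tan\theta_0=2C_1$. Its turn satisfies $\sin\delta_0\le1/D_0$, so $\cos\delta_0\ge1/2$. By Lemma 4.2, its slope is at least $C_1$ for every $n$. Its ratio is $1-O(1/D_0)$, and it ends at a radius $\rho_1\ge D_0-1\ge C_1$.

If $N>1$, append the chain of $N-1$ steps from Lemma 4.4. The slopes of the combined chain are nonincreasing, and
$$\sum_{k<N}\tan\delta_k=O\big(\log(2+N/D_0)\big)$$
uniformly in $n$. We can thus fix $n=O(\log^2(2+N/D_0))$ in advance so that Lemma 4.3 applies.

The ratio of the combined chain is at least $(1-O(1/D_0))\,\Phi_q(N/(D_0-1))$. Finally, (16) gives $1/M_q(\sigma)\le\beta/\sigma$, and therefore
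$$\Phi_q\big(N/(D_0-1)\big)\ge(1-1/D_0)^\beta\,\Phi_q(N/D_0).$$
This proves (12). ∎

### A.8 Proof of Theorem 4.6

Let $t=1$. Part (i) was explained before the statement. For the lower bounds in (ii) and (iii), we use steps whose errors point directly away from the origin.

**Lemma A.1.** *For each compact interval $J\subset(1,\infty)$ there is $L\ge1$ with the following property. Let $n\ge1$, $T\ge L$, $\zeta\in\{0,q\}$ and $E=\rho+\zeta\in J$. Then some step from radius $\rho$ has slope $T$, ratio at least $e^{-LT}$, and*
$$\tan\delta\le L,\qquad\sqrt{E^2-1}-e^{-T/L}\le\rho'\le\sqrt{E^2-1}.$$
*The step is exact if $\zeta=0$.*

*Proof.* Let $\xi_0=\min\{1,(\min J-1)/2\}$. For $0<\xi\le\xi_0$, take
$$\cos\theta=(1+\xi)/E,\qquad(a,b)=(1-\zeta\cos\theta,\ \zeta\sin\theta)\in\mathcal E.$$
Then $p'=(\xi,E\sin\theta)$, so this is a step, and $\rho'^2=E^2-1-2\xi$.

The quantities $\theta,\theta',\rho'$ extend continuously to all $(E,\xi)\in J\times[0,\xi_0]$, with $0<\theta<\theta'\le\pi/2$ and $\rho'>0$. By compactness, $\delta$ stays in a compact subset of $(0,\pi/2)$. By Lemma 4.2, $\ell_n(\delta)$ is bounded above and away from zero, uniformly in $n$. Also,
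$$\log(\cos\theta/\cos\theta')=\log(1/\xi)+O(1).$$
The slope is therefore $O(1)$ at $\xi=\xi_0$ and tends to infinity as $\xi\to0$. Every sufficiently large $T$ is attained at some $\xi$ with $\log(1/\xi)=\Theta(T)$.

The ratio of this step is $\xi/(\xi+a)\ge\xi/3$, and $0\le\sqrt{E^2-1}-\rho'=O(\xi)$. The claims follow for $L$ large enough. ∎

Starting from $\rho_0=D_0$, apply Lemma A.1 repeatedly with a fixed $T$. Use $\zeta=0$ in the first step and $\zeta=q$ afterwards. Put $E_0=D_0$, $E_k=\rho_k+q$ for $k\ge1$, and $f(E)=\sqrt{E^2-1}+q$. As long as $E_k\in J$,
$$f(E_k)-e^{-T/L}\le E_{k+1}\le f(E_k).\tag{23}$$
The function $f(E)-E$ is increasing, and its value at $D_0$ is $q-\varepsilon_{\rm crit}$.

**Part (iii).** The upper bound is (3). For the lower bound, set $\eta=(q-\varepsilon_{\rm crit})/2>0$ and $J=[D_0,D_0+C_1+1]$. Fix $T\ge\max\{L,C_1\}$ with $e^{-T/L}\le\eta$. By (23), each step increases $E_k$ by at least $\eta$.

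Stop at the first $m\ge1$ with $E_m\ge C_1+1$. Then $\rho_m\ge C_1$, and $m\le m_0$ for some $m_0$ independent of $n$ and $N$. For $N>m_0$, append the chain of $N-m$ steps from Lemma 4.4.

The slopes of the combined chain are nonincreasing, and $\sum_k\tan\delta_k\le m_0L+C_1\log(1+N)$. So Lemma 4.3 applies with $n=O(\log^2N)$. Using (7), we conclude that
$$W_N\ge e^{-m_0LT-1}\,\Phi_q(N)\ge e^{-m_0LT-1}(1+N)^{-\beta}.$$

**Part (ii), lower bound.** Now $f(D_0)=D_0$. Take $J=[(1+D_0)/2,D_0]$, and let $\Lambda\ge1$ be a Lipschitz constant of $f$ on $J$. By (23), as long as $E_k\in J$,
$$0\le D_0-E_{k+1}\le\Lambda(D_0-E_k)+e^{-T/L}.$$
Choose $T=L'N$, where $L'\ge L$ is a constant so large that $N\Lambda^Ne^{-T/L}\le(D_0-1)/2$ for all $N\ge1$. Then $E_k\in J$ for all $k\le N$.

This chain has constant slope, and Lemma 4.3 applies with $n=\lceil L^2N^2\rceil$. Hence $W_N\ge e^{-LL'N^2}$.

**Part (ii), upper bound.** Consider any run with $N\le K_t$, and translate the minimizer nearest to $x_0$ to the origin. Write
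$$E_k=\|x_k\|,\qquad\xi_k=\langle u_k,y_{k+1}\rangle>0,\qquad\bar\rho=\sqrt{D_0^2-1}=D_0-q.$$
Since $x_k=y_{k+1}+u_k$, we have
$$E_{k+1}\le\sqrt{E_k^2-1-2\xi_k}+q.$$
By induction, $E_k\le D_0$.

Put $\Lambda_0=D_0/\bar\rho>1$. Concavity of the square root and of $E\mapsto\sqrt{E^2-1}$ gives
$$\sqrt{E_k^2-1-2\xi_k}\le\sqrt{E_k^2-1}-\frac{\xi_k}{\bar\rho}\le\bar\rho-\Lambda_0(D_0-E_k)-\frac{\xi_k}{\bar\rho}.$$
Therefore
$$D_0-E_{k+1}\ge\Lambda_0(D_0-E_k)+\xi_k/\bar\rho.$$
Since $D_0-E_N\le D_0$, iterating this inequality shows that $\xi_k\le D_0^2\Lambda_0^{-(N-1-k)}$ for every $k<N$. Lemma 2.3 gives $V_{k+1}/V_k\le\xi_k/(1-q)$. Multiplying over $k$, we obtain
$$\frac{V_N}{V_0}\le\Big(\frac{D_0^2}{1-q}\Big)^N\Lambda_0^{-N(N-1)/2}=\exp(-\Omega(N^2)).$$
Runs with $N>K_t$ have $V_N=0$, so the same bound holds for $W_N$. ∎
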